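\documentclass[a4paper]{amsart}

\usepackage{amssymb, amsmath}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\br}[1]{\left\langle #1 \right\rangle}

\begin{document}

\title[Arrivals and departures in a $G/M/1$ PS queue]{On the arrivals and departures seen by a customer in a $G/M/1$ Processor Sharing queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\alpha$ and $\delta$ be the numbers of arrivals and departures during the sojourn of a tagged customer in a processor sharing queue with exponential service times. Guillemin and Quintuna proved that they have the same distribution for Poisson input. We study how far this extends to a stationary ergodic input with load less than one, independent of the service times. The ratio of the $p$-th factorial moments of $\alpha$ and $\delta$ lies in $[2/p,p/2]$ for $p\geq 2$, and the ratio of their tails at $j$ lies in $[2/j,j/2]$ for $j\geq 4$. In particular, $\alpha$ and $\delta$ always have the same second moment. All these constants are optimal when both the input and the load are free. For each prescribed load, we also construct an input that asymptotically attains the upper tail bound along a subsequence. Among functions $f$ of polynomial growth, exactly three linearly independent ones satisfy $\E f(\alpha,\delta)=0$ for all inputs under which $\alpha$ and $\delta$ have finite moments. Finally, among service distributions with a finite third moment, only the exponential and deterministic ones give equal second moments for every input.
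\end{abstract}

\maketitle

\section{Introduction}

Under the processor sharing (PS) discipline, which goes back to Kleinrock's work on time-shared computers~\cite{Kleinrock}, the server divides its capacity equally among the customers present. Most of the literature deals with the sojourn time. For the $M/M/1$-PS queue, its transform was obtained in~\cite{Coffman} and a spectral representation in~\cite{GB}. Its tail follows from Flatto's analysis of service in random order~\cite{Flatto} through the equivalence of~\cite{Borst}. Renewal input is treated in~\cite{Ramaswami}. Less is known for general input; a sample path relation between the sojourn times under PS and under first come first served can be found in~\cite{Brandt}.

In applications, the arrival process is often far from Poisson. Jobs submitted to a cloud platform, for example, come in bursts, and PS queues with batch arrivals have been studied in detail (see~\cite{GSNQ} and the references therein). It is therefore useful to know which properties of the $M/M/1$-PS queue depend on the input.

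Guillemin and Quintuna~\cite{GQ} considered the number $\alpha$ of arrivals and the number $\delta$ of departures that take place while a tagged customer is in a stationary $M/M/1$-PS queue. They expressed both distributions by means of Pollaczek polynomials, found that $\alpha\stackrel{d}{=}\delta$, and obtained the asymptotics of this distribution. In this paper, we keep the service times exponential and let the input be any stationary ergodic process, independent of the service times, with load $\rho<1$. It is elementary that $\E\alpha=\E\delta$ still holds. We prove that
\begin{equation}
\label{intromom}
\frac{2}{p}\,\E\binom{\delta}{p}\leq \E\binom{\alpha}{p}\leq \frac{p}{2}\,\E\binom{\delta}{p}\qquad (p\geq 2)
\end{equation}
and
\begin{equation}
\label{introtail}
\frac{2}{j}\,\P(\delta\geq j)\leq \P(\alpha\geq j)\leq \frac{j}{2}\,\P(\delta\geq j)\qquad (j\geq 4).
\end{equation}
Periodic inputs with small loads show that none of these constants can be improved. Thus the second moments always agree, whereas the third factorial moments can be in any ratio close to $3/2$. The factor $j/2$ is not only a light traffic effect: for each $\rho\in(0,1)$, we construct an input with load $\rho$ such that $\P(\alpha\geq j)\sim \frac{j}{2}\P(\delta\geq j)$ along a subsequence.

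We also find all the linear identities for the joint distribution of $(\alpha,\delta)$ that hold regardless of the input. For test functions of polynomial growth, and when the moments are finite, they are the linear combinations of
\begin{equation}
\label{introid}
\E\alpha=\E\delta,\qquad \E\alpha^2=\E\delta^2,\qquad \E\alpha^3+\E(\alpha-\delta)^3=\E\delta^3 .
\end{equation}
The assumption on the service times can hardly be relaxed. Among distributions with a finite third moment, the second identity holds for every input only in the exponential and deterministic cases.

The proofs use the familiar fact that each departure removes a uniformly chosen customer, which also underlies the coupling in~\cite{Borst}. A busy period then becomes a uniform random matching with a prescribed Dyck path. Such matchings are classical objects in combinatorics (see~\cite{BE}). For instance, their numbers of crossings and nestings have a symmetric joint distribution~\cite{KZ}. That symmetry concerns totals over the whole matching, while we need the distribution of what a single customer sees. To our knowledge, the closest earlier result is that of~\cite{GQ}.

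The model is described in Section~\ref{model}. Section~\ref{matching} gives the properties of the random matching that we need. The bounds~\eqref{intromom} and~\eqref{introtail} and the classification of the identities are proved in Section~\ref{comparison}. Section~\ref{examples} contains the examples, and Section~\ref{conclusion} lists some remaining questions.

\section{Model description}
\label{model}

Customers are indexed by $\Z$. An \emph{input} with load $\rho\in(0,1)$ is a stationary ergodic sequence of nonnegative interarrival times with mean $1/\rho$. The service times are positive, independent and identically distributed with unit mean, and independent of the input. They are exponential unless stated otherwise. The server has unit capacity and uses the PS discipline. Simultaneous events are ordered by putting departures before arrivals, and then by customer index.

We consider the stationary regime, in which all busy periods are finite~\cite{Loynes,BB}. Let $\alpha_i$ and $\delta_i$ be the numbers of arrivals and departures of other customers between the arrival and the departure of customer $i$. The tagged customer is customer $0$, and $(\alpha,\delta)=(\alpha_0,\delta_0)$. Let $I$ be the event that this customer finds the system empty, and on this event let $b$ be the number of customers in the busy period that it starts. Splitting according to the rank of the tagged customer in its busy period and using stationarity, we get
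\begin{equation}
\label{cycle}
\E f(\alpha,\delta)=\E\Big[\mathbf{1}_I\sum_{i=0}^{b-1}f(\alpha_i,\delta_i)\Big]
\end{equation}
whenever $f(\alpha,\delta)$ is nonnegative or integrable. In a busy period, both $\sum_i\alpha_i$ and $\sum_i\delta_i$ count the pairs of customers whose sojourns overlap. Hence $\E\alpha=\E\delta$ for every service distribution.

We write $U$ for an arrival and $D$ for a departure. The \emph{level} after a prefix of a word in these letters is the number of $U$'s minus the number of $D$'s. A \emph{Dyck word} $w$ of size $|w|=m$ has $m$ letters of each kind and nonnegative levels. It is \emph{irreducible} if the level is zero only at its two ends. The events of a busy period form an irreducible Dyck word.

A \emph{matching} of $w$ pairs the $U$'s bijectively with the $D$'s so that each $U$ precedes its $D$. We call the pairs customers, and define $\alpha_i$ and $\delta_i$ as the numbers of $U$'s and $D$'s strictly between the two letters of customer $i$. Suppose that we read $w$ from the left and, at each $D$, remove a customer chosen uniformly among those present. The number of choices at each step depends only on $w$, so the resulting matching is uniformly distributed. We denote the corresponding expectation by $\E_w$ and set
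$$
\br{f}_w=\E_w\sum_{i=1}^{|w|}f(\alpha_i,\delta_i).
$$
This quantity is additive over the irreducible factors of $w$.

\begin{lemma}
\label{mixture}
For every input, there are weights $q(w)\geq 0$ on the irreducible Dyck words such that
\begin{equation}
\label{eqmixture}
\E f(\alpha,\delta)=\sum_w q(w)\br{f}_w
\end{equation}
whenever $f(\alpha,\delta)$ is nonnegative or integrable.
\end{lemma}

\begin{proof}
The event $I$ depends only on the input and on the service times of the customers with negative indices. Condition on these. On $I$, by the memoryless property, departures occur at unit rate until the system empties, and each of them removes a uniformly chosen customer, independently of the queue length process. Given the word of the busy period, the matching is therefore uniform. Equation~\eqref{cycle} gives the result, with $q(w)$ the probability that $I$ occurs and that this word is $w$.
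\end{proof}

Let $\overline{w}$ be the word obtained by reading $w$ backwards and exchanging $U$ and $D$. This operation maps the matchings of $w$ bijectively onto those of $\overline{w}$, so that
\begin{equation}
\label{reversal}
\br{f(\alpha,\delta)}_{\overline{w}}=\br{f(\delta,\alpha)}_w .
\end{equation}
For Poisson input, $q(w)$ depends only on $|w|$, and we recover the equality $\alpha\stackrel{d}{=}\delta$ of~\cite{GQ} as an instance of reversibility~\cite{Kelly}. For a general input, $q(w)$ and $q(\overline{w})$ need not be equal, and we look for relations that hold for each word separately.

\section{Properties of the random matching}
\label{matching}

\subsection{Subsets of customers}

Let $M$ be a matching and $S$ a set of its customers. Erasing the letters of the other customers leaves a Dyck word of size $|S|$ together with a matching of this word. We call this matched word the \emph{pattern} of $S$ and denote it by $M_S$. Let $N_w(v)$ be the expected number of sets $S$ whose pattern has underlying word $v$, when $M$ is a uniform matching of $w$.

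\begin{lemma}
\label{restriction}
For every function $\phi$ of patterns and every $r\geq 1$,
$$
\E_w\sum_{|S|=r}\phi(M_S)=\sum_{|v|=r}N_w(v)\,\E_v\phi .
$$
\end{lemma}

\begin{proof}
Fix a set $P$ of $2r$ positions in $w$, and let $v$ be the subword at these positions. A matching of $w$ in which $P$ is a union of pairs consists of an arbitrary matching of $v$ and an arbitrary matching of the complementary subword. Conditionally on $P$ being a union of pairs, the matching induced on $v$ is thus uniform. Summing over $P$ gives the result.
\end{proof}

In a word of size $p+1$, no customer sees more than $p$ arrivals or departures. The next lemma compares the chances of reaching this value.

\begin{lemma}
\label{extreme}
Let $v$ be a Dyck word of size $p+1$. Let $h$ be the length of its initial run of $U$'s, $h'$ the length of its final run of $D$'s, and $c$ the probability that its first and last letters are paired. Then
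\begin{equation}
\label{eqextreme}
\br{\ind{\alpha=p}}_v=c\,h',\qquad \br{\ind{\delta=p}}_v=c\,h .
\end{equation}
Moreover, $c=0$ unless $v$ is irreducible.
\end{lemma}

\begin{proof}
A customer sees $p$ arrivals if and only if it arrives first and leaves in the final run. Exchanging the partners of two $D$'s of this run is a bijection on matchings. Hence the first letter is paired with each of these $h'$ letters with probability $c$. This gives the first formula, and the second follows from Equation~\eqref{reversal}. If the first customer leaves last, the level is positive between the two ends of the word.
\end{proof}

For example, let
$$
w_p=UUDU^{p-1}D^p\qquad (p\geq 2).
$$
The first customer sees all the arrivals with probability $1/2$, and $(h,h')=(2,p)$. Therefore
\begin{equation}
\label{eqwp}
\br{\ind{\alpha=p}}_{w_p}=\frac12,\qquad \br{\ind{\delta=p}}_{w_p}=\frac1p .
\end{equation}

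\subsection{Periodic inputs}

Since the input is independent of the service times, it cannot impose a given word. The following construction will be enough for our purposes. A \emph{group} is a sequence of $m$ arrivals separated by fixed gaps $g=(g_1,\ldots,g_{m-1})\in[0,\infty)^{m-1}$. We set
$$
\Phi_f(g)=\E\sum_{i=1}^m f(\alpha_i,\delta_i),
$$
where the group is served \emph{in isolation}, that is, it enters an empty system and nobody else arrives. Repeating the group with a large period $T$, and choosing uniformly the rank of customer $0$ in its group, we obtain an input with load $m/T$.

\begin{lemma}
\label{periodic}
Let $r\geq 0$ and $|f(a,b)|\leq C(1+a+b)^r$. Suppose that the service times, not necessarily exponential, have a finite moment of order $r+1$. Then $f(\alpha,\delta)$ is integrable under the periodic input when $T>m+g_1+\cdots+g_{m-1}$, and
$$
\lim_{T\to\infty}\E f(\alpha,\delta)=\frac{1}{m}\Phi_f(g).
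$$
\end{lemma}

\begin{proof}
Let $\tau=g_1+\cdots+g_{m-1}$ and $T\geq T_0>m+\tau$. Start a period with an empty system, and let $K_T$ be the index of the first period at the end of which the system is empty. Let $S_k$ be the work brought by the $k$-th group. If the system is not empty at the end of a period, the server was busy during its last $T-\tau$ time units. Hence
$$
K_T\leq K=\min\{k\geq 1: S_1+\cdots+S_k<k(T_0-\tau)\}.
$$
The first passage time above zero of a random walk with positive drift has a finite moment of order $r+1\geq1$ as soon as the negative part of its increments has one~\cite{Gut}. Thus $\E K^{r+1}<\infty$. By regeneration,
$$
\E f(\alpha,\delta)=\frac{1}{m\,\E K_T}\,\E\sum_{i=1}^{mK_T}f(\alpha_i,\delta_i),
$$
and the sum of the absolute values of the terms is at most a constant times $K^{r+1}$. Since $K_T=1$ as soon as $T>\tau+S_1$, dominated convergence completes the proof.
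\end{proof}

For exponential service times, the departures can be generated by a unit rate Poisson process whose points are ignored when the system is empty. This gives
\begin{equation}
\label{poisson}
\Phi_f(g)=\sum_{k\in\N^{m-1}}\br{f}_{w(k)}\prod_{i=1}^{m-1}e^{-g_i}\frac{g_i^{k_i}}{k_i!},
\end{equation}
where $\N=\{0,1,\ldots\}$ and $w(k)$ is obtained from $UD^{k_1}U\cdots D^{k_{m-1}}UD^m$ by skipping the $D$'s read at level zero. Every Dyck word of size $m$ is of the form $w(k)$.

\section{Comparison of distributions}
\label{comparison}

\subsection{Moments}

We begin with the factorial moments, which are allowed to be infinite.

\begin{proposition}
\label{moments}
For every input and every integer $p\geq 2$,
$$
\frac{2}{p}\,\E\binom{\delta}{p}\leq \E\binom{\alpha}{p}\leq \frac{p}{2}\,\E\binom{\delta}{p}.
$$
\end{proposition}

\begin{proof}
The sum $\sum_i\binom{\alpha_i}{p}$ counts the sets of $p+1$ customers in which one customer sees the arrivals of the $p$ others. The same holds for departures. By Lemma~\ref{restriction},
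$$
\br{\binom{\alpha}{p}}_w=\sum_{|v|=p+1}N_w(v)\br{\ind{\alpha=p}}_v,\qquad
\br{\binom{\delta}{p}}_w=\sum_{|v|=p+1}N_w(v)\br{\ind{\delta=p}}_v .
$$
By Lemma~\ref{extreme}, only the irreducible words $v$ contribute, and the corresponding terms are in the ratio $h'/h$. If $v=U^{p+1}D^{p+1}$, this ratio is $1$. For any other irreducible word of size $p+1$, both $h$ and $h'$ lie between $2$ and $p$. In all cases $2/p\leq h'/h\leq p/2$. We sum over $v$, and then over $w$ by means of Lemma~\ref{mixture}.
\end{proof}

For $p=2$ the two bounds coincide. Since $\E\alpha=\E\delta$, we obtain the following.

\begin{corollary}
\label{variance}
For every input, $\E\alpha^2=\E\delta^2$.
\end{corollary}

\subsection{Tails}

The tails obey bounds of the same form, but these require a different argument.

\begin{proposition}
\label{tails}
For every input and every integer $j\geq 4$,
$$
\frac{2}{j}\,\P(\delta\geq j)\leq \P(\alpha\geq j)\leq \frac{j}{2}\,\P(\delta\geq j).
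$$
For $1\leq j\leq 3$, the same holds with the constants $1/2$ and $2$.
\end{proposition}

\begin{proof}
By Equations~\eqref{eqmixture} and~\eqref{reversal}, it is enough to prove the upper bound for $\br{\cdot}_w$, where $w$ is irreducible. We may assume that $w\neq UD$. An \emph{ascent} is a maximal run of $U$'s. Consider an ascent from level $\ell$ to level $h\geq 2$. It brings $u=h-\ell$ customers. Let $a$ and $d$ be the expected numbers of these customers with $\alpha_i\geq j$ and with $\delta_i\geq j$, respectively.

Number the departures after the ascent by $k=0,1,\ldots$, and let $Q_k$ be the level just before departure $k$. Then $Q_0=h$ and $Q_{k+1}\geq Q_k-1$. A customer of the ascent sees at least $k$ departures with probability
$$
s_k=\prod_{l<k}\Big(1-\frac{1}{Q_l}\Big),
$$
and leaves at departure $k$ with probability $s_k/Q_k$. Here $s_k=0$ if departure $k$ does not exist. In particular, $d=us_j$.

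Set $z_k=Q_k+k-j$, which is nondecreasing in $k$. If the customer who found $n\in\{\ell,\ldots,h-1\}$ others leaves at departure $k$, it has seen $k+Q_k-1-n$ arrivals. This number is at least $j$ if and only if $n<z_k$. No value of $n$ qualifies when $z_k\leq\ell$. When $z_k>\ell$ and $k<j$, the number of values that qualify is
$$
\min(z_k,h)-\ell\leq \frac{u z_k}{h},
$$
and
$$
s_j\geq s_k\prod_{l=0}^{j-k-1}\Big(1-\frac{1}{Q_k-l}\Big)=\frac{s_k z_k}{Q_k}.
$$
Such a departure therefore contributes at most $us_j/h=d/h$ to $a$. The departures $k\geq j$ together contribute at most $d$. It follows that
\begin{equation}
\label{ascent}
a\leq \Big(1+\frac{r}{h}\Big)d,\qquad\text{where } r=\#\{k<j: z_k>\ell\}.
\end{equation}
We always have $r\leq j$. Since $z_0>\ell$ means $u>j$, we have $r\leq j-1$ when $u\leq j$.

If $u>j$, then $r<h$ and $a\leq 2d$. If $u\leq j$, then $a\leq (1+(j-1)/h)d$. This settles the case $j\leq 3$.

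From now on, let $j\geq 4$. Since $2\leq j/2$ and $1+(j-1)/3\leq j/2$, Inequality~\eqref{ascent} gives $a\leq jd/2$, except possibly when $h=2$ and $r=j-1$. We call such an ascent \emph{exceptional}, and we show that its excess is absorbed by the next ascent.

For an exceptional ascent, $z_1>\ell$, that is, $Q_1\geq j+\ell$. The next ascent thus follows departure $0$ immediately and goes from level $1$ to level $Q_1$. It is not exceptional. We mark the quantities attached to it with a prime. The departures $1,\ldots,j$ exist, and with $x=\prod_{l=1}^{j-1}(1-1/Q_l)$ we have
\begin{equation}
\label{excess}
a-\frac j2 d\leq \frac d2=\frac{ux}{4}\leq\frac x2,\qquad d'\geq (j-1)\,x\Big(1-\frac{1}{Q_j}\Big).
\end{equation}
There are three cases.

If $Q_j=1$, the inequalities $Q_j\geq Q_1-j+1\geq 1+\ell$ are equalities. Then $\ell=0$, $Q_1=j$, and there is no further arrival. Hence $w=w_j$, for which the bound holds with equality by Equation~\eqref{eqwp}.

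If $Q_j=2$, then $z'_{j-1}=Q_j-1=1=\ell'$, so that $r'=0$ and $a'\leq d'$. Therefore $\frac j2 d'-a'\geq d'\geq 3x/2$.

If $Q_j\geq 3$, note that either $r'\leq j-1$ and $h'\geq j$, or $r'=j$ and $h'\geq j+2$. In both cases $r'/h'\leq 1-1/j$. Therefore
$$
\frac j2 d'-a'\geq\Big(\frac j2-2+\frac1j\Big)d'\geq \frac{d'}{j}\geq \frac{j-1}{j}\cdot\frac{2x}{3}\geq\frac x2 .
$$

In the last two cases, Inequality~\eqref{excess} yields $a+a'\leq\frac j2(d+d')$. The pairs formed by an exceptional ascent and its successor are disjoint, so that summing over the ascents of $w$ completes the proof.
\end{proof}

In particular, $\log\P(\alpha\geq j)$ and $\log\P(\delta\geq j)$ differ by at most $\log j$ for $j\geq 2$. An exponential decay rate, or a correction $e^{-cj^{1/3}}$ such as the one found in~\cite{GQ}, is thus shared by the two tails for every input.

\subsection{Identities}

For $(a,b)\in\N^2$, let
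$$
f_1(a,b)=a-b,\qquad f_2(a,b)=a^2-b^2,\qquad f_3(a,b)=a^3-b^3+(a-b)^3 .
$$

\begin{proposition}
\label{identities}
Let $f:\N^2\to\R$ have polynomial growth. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\E f(\alpha,\delta)=0$ for every input under which $\alpha$ and $\delta$ have finite moments of all orders.
\item[(ii)] $\br{f}_w=0$ for every Dyck word $w$.
\item[(iii)] $f$ is a linear combination of $f_1$, $f_2$ and $f_3$.
\end{enumerate}
Moreover, $\E f_3(\alpha,\delta)=0$ for every input such that $\E\alpha^3<\infty$.
\end{proposition}

\begin{proof}
Lemma~\ref{mixture} shows that (ii) implies (i). If (i) holds, then $\Phi_f$ vanishes for every group, by Lemma~\ref{periodic}. After multiplication by $e^{g_1+\cdots+g_{m-1}}$, the right-hand side of Equation~\eqref{poisson} is an everywhere convergent power series. Its coefficients must vanish, which gives (ii).

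\medskip
\emph{Proof that (iii) implies (ii).} Let $f$ be one of $f_1,f_2,f_3$. Both $\alpha_i$ and $\delta_i$ are sums, over the other customers $k$, of indicators that depend only on the relative order of the letters of $i$ and $k$. Expand $f(\alpha_i,\delta_i)$ and collect the terms according to the set of customers involved. Since $f$ has degree at most three, we get
$$
\sum_i f(\alpha_i,\delta_i)=\sum_{1\leq |S|\leq 4}\phi(M_S)
$$
for some function $\phi$ of patterns. By Lemma~\ref{restriction},
$$
\br{f}_w=\sum_{1\leq |v|\leq 4}N_w(v)\,\E_v\phi .
$$
Now $N_w(w)=1$, and $N_w(v)=0$ for every other word $v$ with $|v|\geq|w|$. If $\br{f}_w=0$ for $|w|\leq 4$, induction on the size thus gives $\E_v\phi=0$ for $|v|\leq 4$, and (ii) follows.

It remains to check the irreducible words of size at most four. As $f$ is antisymmetric, $\br{f}_{\overline w}=-\br{f}_w$. All these words satisfy $\overline{w}=w$, except $w=UUUDDUDD$ and its reversal. In this word, customer $i\in\{1,2,3\}$ has
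$$
(\alpha_i,\delta_i)=(3-i,0),\quad (3-i,1),\quad (4-i,2),\quad (4-i,3)
$$
with probabilities $\frac13,\frac13,\frac16,\frac16$. For the fourth customer, the values $(0,0)$ and $(0,1)$ have probability $\frac12$ each. Hence
\begin{gather*}
\br{\alpha}_w=\br{\delta}_w=4,\qquad \br{\alpha^2}_w=\br{\delta^2}_w=8,\\
\br{\alpha^3}_w=18,\qquad \br{\delta^3}_w=19,\qquad \br{(\alpha-\delta)^3}_w=1,
\end{gather*}
as required. The last assertion of the proposition now follows from Lemma~\ref{mixture}, since $\E\alpha^3<\infty$ implies $\E\delta^3<\infty$ by Proposition~\ref{moments}.

\medskip
\emph{Proof that (ii) implies (iii).} We combine nine words so as to obtain difference equations for $f$. For a prefix $x$ of a Dyck word, let $\mu_x(s,t)$ be the expected sum of $s^at^b$ over the customers present at the end of $x$, where $a$ and $b$ are the numbers of arrivals and departures that the customer has seen so far. If $x$ ends at level $Q$, then
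$$
\mu_{xU}=s\mu_x+1,\qquad \mu_{xD}=\frac{Q-1}{Q}\,t\mu_x\quad (Q\geq1).
$$
For $n\geq 1$, consider the prefixes
$$
x^n_1=U^nUUD,\qquad x^n_2=U^nUDU,\qquad x^n_3=U^nDUU,
$$
which all end at level $n+1$. With $\mu=\mu_{U^n}$, their polynomials are
$$
\frac{n+1}{n+2}\,t(s^2\mu+s+1),\qquad \frac{n}{n+1}\,st(s\mu+1)+1,\qquad \frac{n-1}{n}\,s^2t\mu+s+1 .
$$
The weights $(c^n_1,c^n_2,c^n_3)=(n+2,-2n-2,n)$ sum to zero and eliminate $\mu$:
$$
\sum_{i=1}^3c^n_i\,\mu_{x^n_i}(s,t)=R_n(s,t),\qquad R_n(s,t)=st+t-2-n(s-1)(t-1).
$$

Fix $(a,b)\in\N^2$, take $n\geq1$ such that $m=n+a-b\geq 1$, and form the Dyck words
$$
w_{ik}=x^n_i\,U^aD^b\,\overline{x^m_k}\qquad (1\leq i,k\leq 3).
$$
Let $L$ be the linear form on polynomials defined by $L[s^{a'}t^{b'}]=f(a',b')$. We split $\br{f}_{w_{ik}}$ into three parts. The customers who arrive after the prefix $x^n_i$ give a term independent of $i$. Those who arrive in the prefix and leave before the suffix $\overline{x^m_k}$ give a term independent of $k$.

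The remaining customers arrive in the prefix and leave in the suffix. A customer present at the end of the prefix survives the factor $U^aD^b$ with probability $(m+1)/(n+a+1)$. The $m+1$ customers present at the start of the suffix have exchangeable futures, independent of the past. By reversal, the numbers of arrivals and departures that any one of them has still to see have generating function $\mu_{x^m_k}(t,s)/(m+1)$. The third part is therefore
$$
\frac{1}{n+a+1}\,L\big[s^at^b\,\mu_{x^n_i}(s,t)\,\mu_{x^m_k}(t,s)\big].
$$
In the sum $\sum_{i,k}c^n_ic^m_k\br{f}_{w_{ik}}$ the first two parts cancel, and (ii) gives
\begin{equation}
\label{nine}
L\big[s^at^bR_n(s,t)R_m(t,s)\big]=0 .
\end{equation}

Let $X$ and $Y$ be the forward difference operators in the first and second variables. Under $L$, they correspond to multiplication by $s-1$ and $t-1$. With $y=n-1$, Equation~\eqref{nine} says that, at the point $(a,b)$,
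\begin{multline*}
(X+2Y)(2X+Y)f-y\,XY(2X+Y)f\\
-(y+a-b)\,XY(X+2Y)f+y(y+a-b)\,X^2Y^2f=0 .
\end{multline*}
This holds for all large integers $y$, so the coefficients of $y^2$, $y$ and $1$ vanish. Writing $G=XYf$, we obtain on the whole of $\N^2$
\begin{equation}
\label{differences}
XYG=0,\qquad (X+Y)G=0,\qquad 2(X^2+Y^2)f+5G=(a-b)(X+2Y)G .
\end{equation}

The first two equations imply $X^2G=Y^2G=0$, and then $G=\gamma_0+\gamma_1(a-b)$ for some constants $\gamma_0,\gamma_1$. Since $f_3$ satisfies (ii) and $XYf_3=-6(a-b)$, we may subtract a multiple of $f_3$ and assume that $\gamma_1=0$. Then
$$
XYf=\gamma_0,\qquad (X^2+Y^2)f=-\tfrac52\gamma_0 .
$$
All the third differences of $f$ vanish, so $f$ is a polynomial of degree at most two. After subtracting a combination of $f_1$ and $f_2$, it is symmetric, and the last display forces
$$
f(a,b)=\lambda_2(5a^2+5b^2-8ab)+\lambda_1(a+b)+\lambda_0 .
$$
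In every matching of $U^ND^N$, each of $(\alpha_i)$ and $(\delta_i)$ is a permutation of $0,\ldots,N-1$. Since $5a^2+5b^2-8ab\geq a^2+b^2$, the coefficients of $\lambda_2,\lambda_1,\lambda_0$ in $\br{f}_{U^ND^N}$ are of exact orders $N^3$, $N^2$ and $N$. Letting $N\to\infty$ gives $\lambda_2=\lambda_1=\lambda_0=0$.
\end{proof}

\section{Extremal examples}
\label{examples}

Some groups below contain simultaneous arrivals. This only shortens the formulas. By Equation~\eqref{poisson}, $\Phi_f$ is continuous in the gaps, so the zero gaps can be replaced by small positive ones.

\subsection{Optimality of the constants}

\begin{proposition}
\label{sharp}
Let $p\geq 2$. There is a sequence of periodic inputs along which both ratios
$$
\E\binom{\alpha}{p}\Big/\,\E\binom{\delta}{p}\qquad\text{and}\qquad \frac{\P(\alpha\geq p)}{\P(\delta\geq p)}
$$
tend to $p/2$, and another along which both tend to $2/p$.
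\end{proposition}

\begin{proof}
We use groups of $p+1$ customers. For such a group in isolation, we have $\binom{\alpha_i}{p}=\ind{\alpha_i\geq p}=\ind{\alpha_i=p}$, and likewise for $\delta_i$. Let $\Phi_\alpha$ and $\Phi_\delta$ be the expected numbers of customers with $\alpha_i=p$ and with $\delta_i=p$. By Lemma~\ref{periodic}, both ratios tend to $\Phi_\alpha/\Phi_\delta$ when the period tends to infinity. Only irreducible words contribute to these two numbers.

Let two customers arrive at time $0$ and $p-1$ at time $t$. The possible irreducible words are $U^{p+1}D^{p+1}$, with probability $e^{-t}$, and $w_p$, with probability $te^{-t}$. By Equation~\eqref{eqwp},
$$
\frac{\Phi_\alpha}{\Phi_\delta}=\frac{1+t/2}{1+t/p},
$$
which tends to $p/2$ when $t\to\infty$.

Now let $p$ customers arrive at time $0$ and one at time $t$. The possible irreducible words are $U^pD^kUD^{p+1-k}$ for $0\leq k\leq p-1$, with probabilities $e^{-t}t^k/k!$. When $t\to\infty$, the term $k=p-1$ dominates. The corresponding word is $\overline{w_p}$, so that $\Phi_\alpha/\Phi_\delta$ tends to $2/p$.
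\end{proof}

\subsection{An input with prescribed load}

The above inputs depend on $p$ and their loads tend to zero. We now show that the factor $j/2$ also appears for a single input with any given load.

\begin{proposition}
\label{fixedload}
For every $\rho\in(0,1)$, there is an input with load $\rho$ under which $\alpha$ and $\delta$ have finite moments of all orders and
$$
\limsup_{j\to\infty}\frac{\P(\alpha\geq j)}{j\,\P(\delta\geq j)}=\frac12 .
$$
\end{proposition}

\begin{proof}
The upper limit is at most $1/2$ by Proposition~\ref{tails}. For the converse, we first need a group whose contribution decays less than exponentially in $j$, so that it is not hidden by the rest of the traffic.

Let $\mathcal{G}_j$ consist of two customers at time $0$, one at time $t_1=j^{2/3}$, and $j-2$ at time $t_1+t_2$, where $t_2=j^{1/2}$. In isolation, its word is irreducible if and only if the numbers of Poisson points in the two gaps are
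$$
(0,0),\quad (1,0),\quad (0,1),\quad (1,1)\quad\text{or}\quad (0,2).
$$
In these five cases, the first customer sees all the arrivals with probabilities $1,\frac12,\frac23,\frac14,\frac13$, and the ratio $h/h'$ of Lemma~\ref{extreme} equals $1,\frac2j,\frac3j,\frac{2}{j-1},\frac{3}{j-1}$. The expected numbers of customers with $\alpha_i\geq j$ and with $\delta_i\geq j$ are therefore
\begin{align}
\Phi_\alpha(j)&=e^{-t_1-t_2}\Big(1+\frac{t_1}{2}+\frac{2t_2}{3}+\frac{t_1t_2}{4}+\frac{t_2^2}{6}\Big)\sim \frac{j^{7/6}}{4}\,e^{-t_1-t_2},\label{phialpha}\\
\Phi_\delta(j)&=e^{-t_1-t_2}\Big(1+\frac{t_1+2t_2}{j}+\frac{t_1t_2+t_2^2}{2(j-1)}\Big)\sim\frac{j^{1/6}}{2}\,e^{-t_1-t_2}.\label{phidelta}
\end{align}

Write $1/\rho=1+2\varepsilon$, take a large integer $j_1$, and set $j_{k+1}=j_k^3$. We concatenate independent and identically distributed blocks of time. A block with $m$ customers lasts $m/\rho$. With probability $\pi_k=e^{-\sqrt{j_k}}$, a block has type $k\geq 1$: it contains the group $\mathcal{G}_{j_k}$, which starts $\varepsilon j_k/2$ time units after the beginning of the block. Otherwise it has type $0$ and contains one customer, who arrives at its beginning. If $j_1$ is large enough, then $\sum_k\pi_k<1$ and a block with $m$ customers has no arrival in its last $(1+\varepsilon)m$ time units. The number of customers in a block has finite moments of all orders. The stationary version of the resulting sequence of interarrival times is ergodic and has mean $1/\rho$.

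The queue regenerates whenever a block starts with an empty system. Consider one cycle, with $K$ blocks and $Z$ customers. Let $B_1,B_2,\ldots$ be the service times in order of arrival from the start of the cycle, and set
$$
V=\max\{n\geq 0: B_1+\cdots+B_n\geq(1+\varepsilon)n\}.
$$
The variable $V$ is independent of the types of the blocks, and it has an exponential tail by Chernoff's bound. In each block of the cycle except the last, the server is busy during the final $(1+\varepsilon)m$ time units. These blocks thus contain at most $V$ customers in total, and $K\leq V+1$. Hence $Z$ is at most the number of customers in the first $V+1$ blocks. It follows that $Z$, $\alpha$ and $\delta$ have finite moments of all orders, and that
\begin{equation}
\label{badone}
\E\big[Z\,\ind{V\geq n}\big]=O(e^{-cn}).
\end{equation}
Here and below, $c$ is a positive constant that may change from line to line.

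Take $j=j_k$ with $k$ large and $n=\lfloor \varepsilon j/(2+2\varepsilon)\rfloor<j/2$. Suppose that $V<n$. The blocks before the last one then contain fewer than $n$ customers, whose total work is less than $(1+\varepsilon)n\leq\varepsilon j/2$. We distinguish according to the type $l$ of the last block.
\begin{itemize}
\item If $l<k$, then $Z\leq j$ and no customer sees $j$ arrivals or $j$ departures.
\item If $l=k$, the earlier customers leave before the group $\mathcal{G}_j$ starts, and this group is served as in isolation.
\item If $l>k$, then $Z\leq 2(j_l+1)$. The cycle contains a block of type $l$ with probability at most $\pi_l\,\E K$. The contribution of these cases to $\E Z$ is thus at most $2\,\E K\sum_{l>k}\pi_l(j_l+1)=O(e^{-j})$.
\end{itemize}

Let $H$ be the number of customers of the cycle with $\alpha_i\geq j$. Let $H'$ be the sum, over the blocks of type $k$ in the cycle, of the numbers of such customers that their groups would produce in isolation with the same service times. Both are at most $Z$, and $H=H'$ when $V<n$ and $l\leq k$. By Equation~\eqref{badone} and the third case above, $\E|H-H'|=O(e^{-cj})$. Wald's identity gives $\E H'=\pi_k\,\E K\,\Phi_\alpha(j)$. The same reasoning applies to departures, so that
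\begin{align*}
\E Z\;\P(\alpha\geq j)&=\pi_k\,\E K\,\Phi_\alpha(j)+O(e^{-cj}),\\
\E Z\;\P(\delta\geq j)&=\pi_k\,\E K\,\Phi_\delta(j)+O(e^{-cj}).
\end{align*}
The main terms are at least $e^{-3j^{2/3}}$ for large $k$, so the errors are negligible. By Equations~\eqref{phialpha} and~\eqref{phidelta}, the ratio of the two tails at $j_k$ is equivalent to $j_k/2$.
\end{proof}

\subsection{Other service distributions}

We finally ask for which service distributions Corollary~\ref{variance} remains true. We use the following case of the theorem of Lau and Rao~\cite{LauRao}. Let $G\geq0$ be locally integrable on $[0,\infty)$, and let $\sigma$ be a nonzero, finite and absolutely continuous measure on $[0,\infty)$. If
$$
G(s)=\int_0^\infty G(s+y)\,\sigma(dy)
$$
for almost every $s\geq0$, then $G(s)=Ce^{-\theta s}$ almost everywhere, for some constants $C$ and $\theta$.

\begin{proposition}
\label{service}
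Consider a service distribution on $(0,\infty)$ with unit mean and finite third moment. Then $\E\alpha^2=\E\delta^2$ for every input if and only if this distribution is exponential or deterministic. Moreover, $\alpha\stackrel{d}{=}\delta$ for every input if and only if it is deterministic.
\end{proposition}

\begin{proof}
With deterministic service times, customers leave in order of arrival. Then $\delta_i$ is the level just before the arrival of customer $i$, and $\alpha_i$ is the level just after its departure. A busy period has as many steps from $n$ to $n+1$ as from $n+1$ to $n$, so Equation~\eqref{cycle} gives $\alpha\stackrel{d}{=}\delta$. With exponential service times, the second moments agree by Corollary~\ref{variance}, but the distributions can differ by Proposition~\ref{sharp}.

Assume now that the service times are not deterministic and that $\E\alpha^2=\E\delta^2$ for every input. Let $f(a,b)=\binom a2-\binom b2$. Since $\E\alpha=\E\delta$, Lemma~\ref{periodic} shows that $\Phi_f$ vanishes for every group.

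Take three customers arriving at times $0$, $x$ and $x+t$, with service times $B_1,B_2,B_3$. Every coincidence between two events imposes one of finitely many linear relations, each involving $x$ or $t$. For almost every $(x,t)\in(0,\infty)^2$, coincidences thus have probability zero. The sum $\sum_i\binom{\alpha_i}{2}$ is the indicator that customer $1$ is present at the third arrival. The sum $\sum_i\binom{\delta_i}{2}$ is the indicator that the last customer to leave arrived before the first departure. They differ only for the orders of events
$$
U_1U_2D_2U_3D_1D_3\qquad\text{and}\qquad U_1U_2D_1U_3D_3D_2,
$$
where the difference is $1$ and $-1$, respectively. In both orders, the work found by customer $3$ is $B_1+B_2-x-t$. Hence, for almost every $(x,t)$,
\begin{multline}
\label{three}
\P\big(B_2<t/2,\ 0<B_1+B_2-x-t<B_3\big)\\
=\P\big(0<B_1-x<t/2,\ B_1+B_2-x-t>B_3\big).
\end{multline}

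Let $\varphi$ be bounded and continuous on $[0,\infty)$, and zero on $(-\infty,0)$. Multiply Equation~\eqref{three} by $\varphi(x)$ and integrate over $x>0$. For $t$ outside a null set that does not depend on $\varphi$, we get
\begin{multline*}
\E\Big[\ind{B_2<t/2}\int_0^{B_3}\varphi(B_1+B_2-t-y)\,dy\Big]\\
=\E\int_0^{t/2}\varphi(B_1-y)\,\ind{B_2-B_3>t-y}\,dy .
\end{multline*}
When $t\to 0$ outside this null set, this becomes
$$
\P(B_2<t/2)\Big(\E\int_0^{B_3}\varphi(B_1-y)\,dy+O(t)\Big)=\frac t2\big(\beta\,\E\varphi(B_1)+o(1)\big),
$$
where $\beta=\P(B_2>B_3)$ is positive because the service times are not deterministic. Taking $\varphi=1$ on $[0,\infty)$ shows that $2\P(B_2<t/2)/t$ tends to $\beta/\eta$, with $\eta=\E\min(B_1,B_3)$. For a general $\varphi$, we then obtain
$$
\E\varphi(B_1)=\frac1\eta\,\E\int_0^{B_3}\varphi(B_1-y)\,dy .
$$
This is an equality between two probability measures. Evaluating them on $(s,\infty)$, we find that $G(s)=\P(B_1>s)$ satisfies
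$$
G(s)=\frac1\eta\int_0^\infty G(s+y)\,G(y)\,dy\qquad (s\geq 0).
$$
The theorem of Lau and Rao applies with $\sigma(dy)=G(y)\,dy/\eta$. Since $G$ is right-continuous and $G(0)=1$, the service times are exponential.
\end{proof}

For other service distributions, the bounds of Proposition~\ref{moments} may fail whatever the constants. Suppose that the support has endpoints $0<b_0<b_1<\infty$. In the above group, take $t<\min(2b_0,b_1-b_0)$ and $b_1-t/2<x<b_1$, and choose a period longer than $x+t+3b_1$. Customer $1$ always leaves before the third arrival, so that $\alpha\leq 1$ almost surely. On the other hand,
$$
\P(\delta=2)\geq\tfrac13\,\P(B_1>x)\,\P(B_2-B_3>t)>0 .
$$

\section{Conclusion}
\label{conclusion}

For exponential service times and a general stationary ergodic input, the equality in distribution found in~\cite{GQ} is replaced by the three identities~\eqref{introid} and by the bounds~\eqref{intromom} and~\eqref{introtail}. No further linear identity with a test function of polynomial growth holds for all inputs, and the constants in the bounds are optimal. The identities and the bounds were proved word by word. They therefore apply to any stationary system with finite busy periods in which the matching is uniform given the word.

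Two questions are left open. The first is the best constant in Proposition~\ref{tails} for $j\leq 3$; for $j=3$, our results place it between $3/2$ and $2$. The second is the best constant at a fixed load. Proposition~\ref{fixedload} settles this only asymptotically, along a subsequence, and only for the upper bound in~\eqref{introtail}.

\end{document}
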